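# The same growth of generalized FB and NR symmetric cone complementarity functions in Euclidean and spectral norms

Claude

*Autonomous unpublished manuscript*

**Abstract** Bi, Pan and Chen proved that on a simple Euclidean Jordan algebra the Euclidean norm of the Fischer–Burmeister (FB) function lies between $2-\sqrt2$ and $2+\sqrt2$ times that of the natural residual (NR) function. We prove this estimate, with the same optimal constants, in every spectral norm on every Euclidean Jordan algebra. We also treat the generalized FB functions with exponent $p>1$ and weight $0<\theta\le1$. On a nonpolyhedral symmetric cone, such a function has the same growth as the NR function if and only if $p\le2$ or $\theta=1$. In these cases the Euclidean estimate holds with the constants $2\mp(2\theta)^{1/\min\{p,2\}}$, which are optimal for $p\le2$. For $1<p<2$ we also obtain bounds in every spectral norm, with constants that depend only on $p$ and $\theta$.

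**Keywords** Symmetric cone · Generalized FB function · Natural residual · Spectral norm · Growth

## 1 Introduction

Consider a Euclidean Jordan algebra $\mathbb A=(\mathbb V,\circ,\langle\cdot,\cdot\rangle_{\mathbb V})$ of rank $r$, with unit $e$ and cone of squares $\mathcal K$. For mappings $F,G:\mathbb V\to\mathbb V$, the symmetric cone complementarity problem (SCCP) asks for $\zeta\in\mathbb V$ with

$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle_{\mathbb V}=0.\tag{1}$$

Error bounds for (1) are usually expressed through the natural residual

$$\phi_{\rm NR}(x,y):=x-(x-y)_+=\tfrac12\big(x+y-|x-y|\big).$$

Algorithms, however, often minimize the norm of the Fischer–Burmeister function $\phi_{\rm FB}(x,y):=x+y-(x^2+y^2)^{1/2}$, or of another member of the family

$$\phi_{p,\theta}(x,y):=x+y-\big(\theta|x|^p+\theta|y|^p+(1-\theta)|x-y|^p\big)^{1/p},\qquad p>1,\quad 0<\theta\le1.\tag{2}$$

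For real arguments this family is due to Hu, Huang and Chen [8]. It contains $\phi_{\rm FB}=\phi_{2,1}$ and the $p$-norm FB functions $\phi_{p,1}$ of [5]. The functions $\phi_{2,\theta}$ belong to the Kanzow–Kleinmichel class [9,12]. To transfer error bounds from $\phi_{\rm NR}$ to $\phi_{p,\theta}$, one needs the two functions to have the *same growth*, that is,

$$c_1\|\phi_{\rm NR}(x,y)\|_{\mathbb V}\le\|\phi_{p,\theta}(x,y)\|_{\mathbb V}\le c_2\|\phi_{\rm NR}(x,y)\|_{\mathbb V}\qquad\forall x,y\in\mathbb V\tag{3}$$

for some $c_1,c_2>0$.

On $\mathbb V=\mathbb R$, Tseng [14] proved (3) for $\phi_{\rm FB}$ with the constants $2\mp\sqrt2$. The scalar constants for $\phi_{p,1}$ are $2\mp2^{1/p}$; see [4]. Bi, Pan and Chen [3, Theorem 3.1] extended Tseng's inequality to simple Euclidean Jordan algebras, answering a question from [15]. For $p\ne2$, smoothness of the merit function on the second-order cone is studied in [13], and the complementarity property on symmetric cones, for integer exponents, in [16]. We know of no estimate (3) for $p\neq2$ on general symmetric cones, or even on the semidefinite cone. Furthermore, the proof in [3] relies on the inner product. Converting its conclusion to the operator norm or the trace norm loses a factor $\sqrt r$.

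This paper improves the theorem of [3] in both respects. Put

$$\kappa:=(2\theta)^{1/\min\{p,2\}}<2.$$

We show that (3) holds with the constants $2\mp\kappa$ whenever $p\le2$ or $\theta=1$. For all other parameters, (3) fails on every nonpolyhedral symmetric cone. For $p=2$, the same constants work in every spectral norm. For $1<p<2$, the two functions have the same growth in every spectral norm, with constants independent of the norm and of the algebra. The constants $2\mp\kappa$ are optimal for $p\le2$. For $\theta=1$ they are also asymptotically optimal as $p\to\infty$, among constants independent of the rank.

## 2 Preliminaries

We refer to [6] for Euclidean Jordan algebras and to [2] for matrix analysis. Each $z\in\mathbb V$ has an eigenvalue vector $\lambda(z)\in\mathbb R^r$, whose entries sum to $\operatorname{tr}z$. The elements $z_+$, $|z|$ and $|z|^p$ are defined through the spectral decomposition.

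A *spectral norm* is a norm $|||z|||=g(\lambda(z))$, where $g$ is a norm on $\mathbb R^r$ invariant under permutations and sign changes. Examples are the Schatten norms and the Ky Fan norms $\|z\|_{(k)}$, the sum of the $k$ largest numbers $|\lambda_i(z)|$. On complex matrices, $|||\cdot|||$ denotes a unitarily invariant norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ denote the operator, Frobenius and trace norms. By Fan's dominance theorem [2, Theorem IV.2.2], an inequality $|||z|||\le|||z'|||$ holds in all these norms if it holds in all Ky Fan norms.

Let $\mathscr H_n$ be the algebra of $n\times n$ complex Hermitian matrices. The following consequence of the standard structure theory reduces our problem to $\mathscr H_n$.

**Lemma 2.1** *Let $\mathbb B$ be the subalgebra generated by $e$ and two elements $x,y\in\mathbb V$. There are positive integers $m,n$ and a unital Jordan homomorphism $\pi:\mathbb B\to\mathscr H_n$ such that, for each $z\in\mathbb B$, the eigenvalues of $\pi(z)$ are the entries of $\lambda(z)$, each repeated $m$ times.*

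*Proof* The algebra $\mathbb B$ is Euclidean, and it is special by the Shirshov–Cohn theorem [7, Theorem 2.4.14]. It is therefore a direct sum of simple ideals $\mathbb B_i$, none of which is the exceptional octonionic algebra. By the classification [6, Chapter V], each $\mathbb B_i$ is a spin algebra or an algebra of real, complex or quaternionic Hermitian matrices. Each of these has a unital embedding $\pi_i$ into some $\mathscr H_{n_i}$; for a spin algebra, use anticommuting Hermitian involutions.

The associative inner products $\operatorname{tr}(u\circ v)$ and $\operatorname{Tr}\pi_i(u\circ v)$ on $\mathbb B_i$ are proportional [6, Proposition III.4.1]. Thus $\operatorname{tr}z=(r_i/n_i)\operatorname{Tr}\pi_i(z)$ on $\mathbb B_i$, where the positive integer $r_i$ is the trace in $\mathbb V$ of the unit of $\mathbb B_i$. Let $m=\prod_in_i$, and let $\pi$ be the direct sum of $mr_i/n_i$ copies of each $\pi_i$. Then $\operatorname{Tr}\pi(z)^k=m\operatorname{tr}z^k$ for all $k\ge0$, and these power sums determine the eigenvalues. □

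By polynomial interpolation, $\pi$ commutes with the functional calculus, and hence with $\phi_{\rm NR}$ and $\phi_{p,\theta}$. Since $\|\pi(z)\|_{(mk)}=m\|z\|_{(k)}$, a growth estimate valid in all unitarily invariant norms on all $\mathscr H_n$ is valid in all spectral norms on $\mathbb V$. Likewise, a Frobenius estimate gives (3) with the same constants. Indeed, the simple ideals of $\mathbb V$ are orthogonal, and on each of them $\|z\|_{\mathbb V}^2$ is a multiple of $\operatorname{tr}z^2$.

We use three known matrix facts, in which $B,C\succeq0$ and $0<\alpha\le1$.

* **(M1)** The function $s^\alpha$ is operator monotone and operator concave [2, Chapter V]. In particular, if $B\preceq C$, $C$ is invertible and $\alpha\le\frac12$, then $\|C^{-\alpha}B^\alpha\|\le1$.
* **(M2)** $|||(B+C)^\alpha-B^\alpha|||\le|||C^\alpha|||$. This is the inequality of Birman–Koplienko–Solomyak and Ando; see [1] or [2, Theorem X.1.3].
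* **(M3)** If $H\preceq H'$ are Hermitian, then $|||H_+|||\le|||H'|||$. This follows from Weyl's monotonicity principle.

## 3 Main result

For $X,Y\in\mathscr H_n$ write

$$U=X+Y,\qquad A=|X-Y|,\qquad W=\big(\theta|X|^p+\theta|Y|^p+(1-\theta)A^p\big)^{1/p},$$

$$R=\phi_{\rm NR}(X,Y)=\tfrac12(U-A),\qquad\Phi=\phi_{p,\theta}(X,Y)=U-W,\qquad Z=W-A.$$

Scalars are identified with multiples of the identity matrix. As in [3], we have

$$\Phi=2R-Z.\tag{4}$$

By continuity, in proving Propositions 3.1–3.3 we may assume that $X$ and $X-Y$ are invertible. We assume this in the accompanying lemmas as well. Then $A$ and $W$ are positive definite.

The argument of [3] bounds $Z$ in terms of $R$. For $p=2$ we proceed in the opposite direction and recover $R$ from $\Phi$ by an exact formula.

**Proposition 3.1** *If $p=2$, then $(2-\kappa)|||R|||\le|||\Phi|||\le(2+\kappa)|||R|||$ in every unitarily invariant norm.*

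*Proof* Put $k=\theta/2$, so that $\kappa=2\sqrt k$ and $W^2=kU^2+(1-k)A^2$. By (M1), $W\succeq\sqrt k\,|U|\succeq kU$. Moreover,

$$(W-kU)^2-k(U-W)^2=(1-k)(W^2-kU^2)=(1-k)^2A^2.$$

Thus $W-kU$ is the positive square root of $(1-k)^2A^2+k\Phi^2$. Since $W-kU=(1-k)(2R+A)-\Phi$, we obtain

$$2(1-k)R-\Phi=\big((1-k)^2A^2+k\Phi^2\big)^{1/2}-(1-k)A.$$

By (M2), the right side has norm at most $\sqrt k\,|||\Phi|||$. Hence

$$(1-\sqrt k)\,|||\Phi|||\le2(1-k)\,|||R|||\le(1+\sqrt k)\,|||\Phi|||,$$

which is the assertion. □

For $p<2$ we compare $Z$ and $R$ on each eigenvector of $X-Y$. For $t\ge0$ and $s\in\mathbb R$, let

$$\delta_t(s)=\frac{|s|^p-t^p}{s-t},$$

extended continuously to $s=t$. In particular, $\delta_0(s)=\operatorname{sgn}(s)|s|^{p-1}$.

**Lemma 3.1** *Let $1<p\le2$ and $t>0$, and put*

$$T(t)=\theta\,\delta_t(W)^{-1}\big(\delta_t(X)+\delta_0(Y)\big).$$

*Then $\|T(t)\|\le\kappa$. If $(X-Y)\xi=t\xi$, then $Z\xi=T(t)R\xi$.*

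*Proof* Let $q=p/(p-1)\ge2$ and $h(z)=\delta_t(z^{1/p})^q$ for $z\ge0$. Up to scaling, $h$ is a Stolarsky mean, whose operator monotonicity is known (cf. [11]). To verify it, write

$$h(z)=\Big(\frac1p\int_0^1\big((1-s)t^p+sz\big)^{-1/q}\,ds\Big)^{-q}.$$

For $\operatorname{Im}z>0$, the integral has argument in $(-\pi/q,0)$. So $h$ continues analytically to a self-map of the upper half-plane, and it is operator monotone by Löwner's theorem.

We have $h(0)\geq0$, and $h(z)/z\to1$ as $z\to\infty$. Löwner's integral representation [2, Section V.4] therefore gives $h(z)=z+g(z)$, where $g$ is nonnegative, concave and operator monotone. In particular, $g(W^p)\succeq g(\theta|X|^p)\succeq\theta g(|X|^p)$, and so

$$h(W^p)\succeq\theta\big(h(|X|^p)+|Y|^p\big).$$

Let $S=\theta(\delta_t(X)+\delta_0(Y))$. Using $|\delta_t(s)|\le\delta_t(|s|)$ and then (M1) with $\alpha=2/q$, we get

$$S^2\preceq2\theta^2\Big(h(|X|^p)^{2/q}+(|Y|^p)^{2/q}\Big)\preceq4\theta^2\Big(\frac{h(W^p)}{2\theta}\Big)^{2/q}=\kappa^2\delta_t(W)^2.$$

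Thus $T(t)T(t)^*\preceq\kappa^2$.

If $(X-Y)\xi=t\xi$, then $A\xi=t\xi$ and $R\xi=(X-t)\xi=Y\xi$. Consequently,

$$\delta_t(W)Z\xi=(W^p-t^p)\xi=\theta(|X|^p-t^p)\xi+\theta|Y|^p\xi=SR\xi.\qquad\square$$

The matrices $A,W,R,\Phi,Z$ do not change when $X$ and $Y$ are interchanged. Negative eigenvalues of $X-Y$ are therefore covered by the same lemma.

**Proposition 3.2** *If $p\le2$ or $\theta=1$, then $(2-\kappa)\|R\|_F\le\|\Phi\|_F\le(2+\kappa)\|R\|_F$.*

*Proof* By (4), it is enough to show $\|Z\|_F\le\kappa\|R\|_F$. For $p\le2$, Lemma 3.1 gives $\|Z\xi\|^2\le\kappa^2\|R\xi\|^2$ for each eigenvector $\xi$ of $X-Y$. Summing over an orthonormal eigenbasis proves the claim.

Now let $p>2$ and $\theta=1$. Applying (M2) in the trace norm with $\alpha=2/p$ gives McCarthy's inequality $\|W\|_F^2\le\|X\|_F^2+\|Y\|_F^2$. By (M1), $W\succeq X$ and $W\succeq Y$. The matrices $P_1=(X-Y)_+=X-R$ and $P_2=(Y-X)_+=Y-R$ are positive semidefinite, with $P_1P_2=0$ and $P_1+P_2=A$. Hence

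$$\begin{aligned}\|Z\|_F^2&=\|W\|_F^2-2\operatorname{Tr}(WP_1)-2\operatorname{Tr}(WP_2)+\|P_1\|_F^2+\|P_2\|_F^2\\&\le\|X-P_1\|_F^2+\|Y-P_2\|_F^2=2\|R\|_F^2.\qquad\square\end{aligned}$$

Estimates for individual columns do not suffice in other norms. We shall also use the way $T(t)$ varies with $t$.

Until the end of Proposition 3.3, let $1<p<2$. **All constants $c$, including those implicit in the word "bounded", depend only on $p$ and $\theta$.** For a matrix function $J(t)$ on $(0,\infty)$, put $\dot J=t\,dJ/dt$, and write

$$J\in\mathsf{Col}\ \text{ if }\ \int_0^\infty J^*J\,\frac{dt}t\preceq c,\qquad\quad J\in\mathsf{Row}\ \text{ if }\ \int_0^\infty JJ^*\,\frac{dt}t\preceq c.$$

Both classes are stable under sums. The class $\mathsf{Col}$ is stable under left multiplication by bounded functions, and under right multiplication by bounded matrices independent of $t$. The class $\mathsf{Row}$ is stable under right multiplication by bounded functions. The next lemma is a form of the standard row–column Cauchy–Schwarz estimate.

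**Lemma 3.2** *Let $J$ be bounded and continuously differentiable, with $J,\dot J\in\mathsf{Col}\cap\mathsf{Row}$. Then, for orthonormal vectors $\xi_j$, numbers $t_j>0$ and any matrix $B$,*

$$\Big|\Big|\Big|\sum_jJ(t_j)B\xi_j\xi_j^*\Big|\Big|\Big|\le c\,|||B|||.$$

*Proof* Put $P=J+\dot J$ and $\Psi(s)=\sum_{t_j>s}(s/t_j)\xi_j\xi_j^*$. Since $tJ(t)=\int_0^tP(s)\,ds$, the sum in question equals

$$\mathcal M(B)=\int_0^\infty P(s)B\Psi(s)\,\frac{ds}s,\qquad\text{and}\qquad\int_0^\infty\Psi(s)^2\,\frac{ds}s\preceq\frac12.$$

For unit vectors $u,v$, the Cauchy–Schwarz inequality gives

$$|u^*\mathcal M(B)v|\le\|B\|\int_0^\infty\|P^*u\|\,\|\Psi v\|\,\frac{ds}s\le c\|B\|,\qquad\|\mathcal M(uv^*)\|_1\le\int_0^\infty\|Pu\|\,\|\Psi v\|\,\frac{ds}s\le c.$$

So $\mathcal M$ is bounded in the operator norm and, by the singular value decomposition, in the trace norm. The formula $\|B\|_{(k)}=\min\{\|B'\|_1+k\|B''\|:B=B'+B''\}$ [2, Proposition IV.2.3] and Fan dominance finish the proof. □

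**Lemma 3.3** *The solution $D$ of $WD+DA=(Z-\theta R)A$ satisfies*

$$|||D|||\le c\min\{|||R|||,\,|||\Phi|||\}.$$

*Proof* Put $\mu=2-\theta$ and

$$Q(t)=t(W+t)^{-1},\qquad K=T-\theta,\qquad L=QK,\qquad V=(2-T)^{-1}=(\mu-K)^{-1}.$$

By Lemma 3.1, these functions are bounded, with $\|V\|\le(2-\kappa)^{-1}$. If $(X-Y)\xi=t\xi$ with $t>0$, then Lemma 3.1 and (4) give

$$D\xi=L(t)R\xi=L(t)V(t)\Phi\xi.$$

It suffices to show that $L$ and $LV$ satisfy the hypotheses of Lemma 3.2. That lemma then bounds $D$ on the positive spectral subspace of $X-Y$, and interchanging $X$ and $Y$ treats the negative one.

*Step 1: a formula for $K$.* Let $\epsilon=(p-1)/2\in(0,\frac12)$ and

$$B_0=W^{-2\epsilon}\big(\delta_0(X)+\delta_0(Y)\big),\qquad B_1=W^{-\epsilon}|X|^\epsilon,\qquad K_0=\theta(B_0-1).$$

By (M1), $W^{-\alpha}|X|^\alpha$ and $W^{-\alpha}|Y|^\alpha$ have norm at most $\theta^{-\alpha/p}$ for $0<\alpha\le p/2$. Since $2\epsilon\le p/2$, the matrices $B_0$, $B_1$ and $W^\epsilon B_0W^{-\epsilon}$ are bounded.

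Define

$$b_1(s)=\frac1{\delta_1(s)}-\frac1{1+s},\qquad b_2(s)=b_1(1/s),\qquad b_3(s)=\frac{s^\epsilon}{\delta_1(s)}\qquad(s>0),$$

$$b_4(s)=|s|^{-\epsilon}\,\frac{\delta_0(s)-s}{s-1}\qquad(s\ne0).$$

These functions are smooth on their domains, the singularity at $s=1$ being removable. Their expansions at zero and infinity give

$$|b_i(s)|+|sb_i'(s)|\le c\,\psi(s),\qquad\psi(s):=\min\{|s|,|s|^{-1}\}^\epsilon.$$

We have $\delta_t(s)=t^{2\epsilon}\delta_1(s/t)$ and $\delta_1(s)=1+\delta_0(s)+|s|^\epsilon b_4(s)$. For $s>0$ we also have $s^{2\epsilon}/\delta_1(s)=1/\delta_1(1/s)$. Substituting into the definition of $T$ yields

$$K=(1-Q)K_0+\Omega,\qquad\Omega(t)=\theta\big[b_1(W/t)+b_2(W/t)B_0+b_3(W/t)B_1b_4(X/t)\big].\tag{5}$$

*Step 2: estimates for $L$.* Call a function *localized* if it is a sum of a bounded number of terms of the forms

$$f(W/t),\qquad f(W/t)B_0,\qquad f(W/t)B_1g(X/t),\qquad\text{where }|f|,|g|\le c\psi.$$

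Since $\int_0^\infty\psi(s/t)^2\,dt/t=1/\epsilon$ for $s\neq0$, localized functions are bounded and lie in $\mathsf{Col}\cap\mathsf{Row}$. From (5) and $\dot Q=Q(1-Q)$, the functions $\Omega$, $\dot K$, $L$ and $\dot L=(1-Q)L+Q\dot K$ are localized. Thus Lemma 3.2 applies to $L$.

We also claim that

$$JQ\in\mathsf{Col}\quad\text{if $J$ is localized or $J=K$.}\tag{6}$$

For such $J$, the function $J(t)(W/t)^{-\epsilon}$ is bounded. This follows from the identities

$$B_0(W/t)^{-\epsilon}=(W/t)^{-\epsilon}\,W^\epsilon B_0W^{-\epsilon},\qquad g(X/t)(W/t)^{-\epsilon}=g(X/t)\,|X/t|^{-\epsilon}B_1^*,$$

and the boundedness of $s^{-\epsilon}\psi(s)$ and $s^{1-\epsilon}/(1+s)$ for $s>0$. On the other hand, $(W/t)^\epsilon Q\in\mathsf{Col}$, because $s^\epsilon/(1+s)\le\psi(s)$. Multiplying the two factors proves (6).

*Step 3: estimates for $LV$.* By (5), $K(t)\to K_0$ as $t\to0$. Hence $V_0=(\mu-K_0)^{-1}$ exists and has norm at most $(2-\kappa)^{-1}$. Put $V_1=\mu^{-1}-V_0$. Using (5) and $\mu V_1=-K_0V_0$, we find

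$$(\mu-K)(V_0+QV_1)=1-\Omega V_0-KQV_1.$$

Multiplying on the left by $V$ gives

$$V=V_0+QV_1+V(\Omega V_0+KQV_1).$$

The last term lies in $\mathsf{Col}$ by (6). Using (6) again, we conclude that $JV\in\mathsf{Col}$ for every localized $J$.

Since $\dot V=V\dot KV$, both $LV$ and $t\frac d{dt}(LV)=\dot LV+(LV)(\dot KV)$ lie in $\mathsf{Col}$. They lie in $\mathsf{Row}$ because $L,\dot L\in\mathsf{Row}$ and $V,\dot K$ are bounded. So Lemma 3.2 applies to $LV$ as well. □

**Proposition 3.3** *If $1<p<2$, then $c^{-1}|||R|||\le|||\Phi|||\le c\,|||R|||$ in every unitarily invariant norm.*

*Proof* Fix the norm. We treat two cases together:

$$\text{(i)}\quad\nu=|||R|||,\quad E_1=\theta R,\quad D_1=D;$$

$$\text{(ii)}\quad\nu=|||\Phi|||,\quad E_1=\frac{\theta}{2-\theta}\Phi,\quad D_1=\frac2{2-\theta}D.$$

Write $O(\nu)$ for any matrix of norm at most $c\nu$, understood to be Hermitian when it occurs in an order relation. By (4), it suffices to prove $Z=O(\nu)$ in both cases.

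Lemma 3.3 and (4) give, in both cases,

$$WD_1+D_1A=(Z-E_1)A,\qquad D_1=O(\nu).\tag{7}$$

Put

$$E=E_1+D_1+D_1^*,\qquad H=Z-E,\qquad\Gamma=(E_1^2+E^2+D_1^*D_1)^{1/2}.$$

Then $E=O(\nu)$, and $\Gamma=O(\nu)$ by (M2). It remains to prove $H=O(\nu)$.

Add (7) to its adjoint and substitute $W=A+Z$. This gives $AH+HA=ZD_1+D_1^*Z$. We have $\pm(ZD_1+D_1^*Z)\preceq\frac\eta2Z^2+\frac2\eta D_1^*D_1$ for every $\eta>0$, and $Z^2\preceq2H^2+2E^2$. Therefore

$$\pm(AH+HA)\preceq\eta H^2+(\eta+2/\eta)\Gamma^2.\tag{8}$$

From this we deduce the following implication, for any constants $\ell>0$, $c_0\ge0$ and $0\le k<|\beta|$:

$$\ell A+\beta H\succeq O(\nu)\quad\Longrightarrow\quad(\ell^2A^2+k^2H^2+c_0\Gamma^2)^{1/2}\preceq\ell A+\beta H+O(\nu).\tag{9}$$

Indeed, let $B=\ell A+\beta H$. Taking $\eta=(\beta^2-k^2)/(\ell|\beta|)$ in (8) gives

$$\ell^2A^2+k^2H^2+c_0\Gamma^2\preceq B^2+c\Gamma^2.$$

By (M1) and (M2), the square root of the left side is at most $|B|+O(\nu)$. If $B\succeq O(\nu)$, then (M3) gives $|B|=B+2(-B)_+=B+O(\nu)$. This proves (9).

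Next we bound $W$. Use $X^2+Y^2=\frac12(U^2+A^2)$ and apply the operator concavity of $s^{p/2}$ twice. For $0<\tau<1$ this gives

$$W^p\preceq\Big(\frac{\kappa^2}4(U^2+A^2)\Big)^{p/2}+A^p\preceq\Big(\tau^{1-2/p}\frac{\kappa^2}4(U^2+A^2)+(1-\tau)^{1-2/p}A^2\Big)^{p/2}.$$

Since $\kappa<2$, taking $\tau$ close to $1$ and using (M1) yields $W\preceq(k_0^2U^2+cA^2)^{1/2}$ with $0<k_0<1$.

In case (i) write $U=A+2R$, and in case (ii) write $U=H+(A+E+\Phi)$. In either case $U^2\preceq(1+\eta)H^2+c(1+1/\eta)(A^2+\Gamma^2)$ for all $\eta>0$. Choosing $\eta$ small, we obtain constants $0<k<1$ and $\ell,c_0>0$ such that

$$W\preceq(\ell^2A^2+k^2H^2+c_0\Gamma^2)^{1/2}.\tag{10}$$

We finish with three applications of (9).

1. We have $A+H=W-E\succeq O(\nu)$. So (9), with $k=c_0=0$ and $\ell=\beta=1$, gives $A\preceq A+H+O(\nu)$. Thus $H\succeq O(\nu)$.

2. Take the constants of (10) and fix $\beta\in(k,1)$. By the first application, $\ell A+\beta H\succeq O(\nu)$. Hence (9) and (10) give $A+H+E=W\preceq\ell A+\beta H+O(\nu)$. Since $A\succeq0$, it follows that $\ell A-(1-\beta)H\succeq O(\nu)$.

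3. Apply (9) with $k=c_0=0$ and with $\beta-1$ in place of $\beta$. This gives $\ell A\preceq\ell A-(1-\beta)H+O(\nu)$. Thus $H\preceq O(\nu)$.

By (M3), both $H_+$ and $(-H)_+$ are $O(\nu)$. Hence $H=O(\nu)$. □

Lemma 2.1 now carries Propositions 3.1–3.3 over to arbitrary Euclidean Jordan algebras.

**Theorem 3.1** *Let $\mathbb A$ be any Euclidean Jordan algebra, let $p>1$ and $0<\theta\le1$, and put $\kappa=(2\theta)^{1/\min\{p,2\}}$. The following hold for all $x,y\in\mathbb V$.*

(a) *If $p\le2$ or $\theta=1$, then*

$$(2-\kappa)\|\phi_{\rm NR}(x,y)\|_{\mathbb V}\le\|\phi_{p,\theta}(x,y)\|_{\mathbb V}\le(2+\kappa)\|\phi_{\rm NR}(x,y)\|_{\mathbb V}.$$

(b) *If $p=2$, the same inequalities hold in every spectral norm. In particular,*

$$(2-\sqrt2)\,|||\phi_{\rm NR}(x,y)|||\le|||\phi_{\rm FB}(x,y)|||\le(2+\sqrt2)\,|||\phi_{\rm NR}(x,y)|||.$$

(c) *If $1<p<2$, there is a constant $c$, depending only on $p$ and $\theta$, such that in every spectral norm*

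$$c^{-1}|||\phi_{\rm NR}(x,y)|||\le|||\phi_{p,\theta}(x,y)|||\le c\,|||\phi_{\rm NR}(x,y)|||.$$

The next result shows that the parameter range in (a) is exact, and it examines the constants.

**Theorem 3.2** (a) *For $p\le2$, both constants $2\mp\kappa$ are attained in every nonzero Euclidean Jordan algebra and every norm.*

(b) *Let $p>2$ and $0<\theta<1$, and suppose that $\mathcal K$ is not polyhedral. Then the upper bound in (3) fails for every $c_2$.*

(c) *Let $c_p$ and $C_p$ be the infimum and supremum of $\|\phi_{p,1}(X,Y)\|_F/\|\phi_{\rm NR}(X,Y)\|_F$ over real symmetric matrices of all orders with $\phi_{\rm NR}(X,Y)\ne0$. Then $c_p\to2-\sqrt2$ and $C_p\to2+\sqrt2$ as $p\to\infty$.*

*Proof* (a) For $x=y=\pm e$ we have $\phi_{\rm NR}=\pm e$ and $\phi_{p,\theta}=(\pm2-\kappa)e$.

(b) Since $\mathcal K$ is not polyhedral, $\mathbb A$ has a simple ideal of rank at least two. Its Peirce decomposition [6, Chapter IV] provides orthogonal primitive idempotents $f_1,f_2$ and an element $z$ with $f_i\circ z=z/2$ and $z^2=f_1+f_2$. These span a copy of the real symmetric $2\times2$ matrices. The scalar functions in (2) vanish at zero, so we may compute in this subalgebra.

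For $\eta>0$ take

$$X=\begin{pmatrix}1&\eta\\\eta&0\end{pmatrix},\qquad Y=\begin{pmatrix}0&\eta\\\eta&0\end{pmatrix}.$$

Then $A=\operatorname{diag}(1,0)$ and $R=Y$. The largest eigenvalue of $X$ is at least $1$, with eigenvector $\xi=(\cos\alpha,\sin\alpha)^T$, where $\alpha=\frac12\arctan 2\eta$. Hence

$$W^p\succeq\theta\xi\xi^T+(1-\theta)A\succeq\theta(1-\theta)\sin^2\alpha,$$

because the middle matrix has trace $1$ and determinant $\theta(1-\theta)\sin^2\alpha$. For small $\eta$ this gives $|\Phi_{22}|=W_{22}\ge c\eta^{2/p}$ with $c>0$. Since $\|R\|_F=\sqrt2\,\eta$ and $p>2$, the ratio $\|\Phi\|_F/\|R\|_F$ is unbounded as $\eta\to0$.

(c) Theorem 3.1(a) gives $c_p\ge2-\sqrt2$ and $C_p\le2+\sqrt2$ for $p\ge2$. For the converse, fix $n$. Let $\mathcal E_j$ be the span of the first $j$ coordinate vectors of $\mathbb R^n$, with $\mathcal E_j=\mathbb R^n$ for $j\ge n$. Choose a real $n\times n$ matrix all of whose minors are nonzero, and let $\mathcal G_j$ be the span of its first $j$ columns. Then $\mathcal G_j$ is a graph over $\mathcal E_j$, and $\mathcal E_j+\mathcal G_j$ is a graph over $\mathcal E_{2j}$. With $\Delta_\eta=\operatorname{diag}(\eta,\eta^2,\dots,\eta^n)$, it follows that as $\eta\to0$,

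$$\Delta_\eta\mathcal G_j\to\mathcal E_j,\qquad\mathcal E_j+\Delta_\eta\mathcal G_j=\Delta_\eta(\mathcal E_j+\mathcal G_j)\to\mathcal E_{2j}.$$

Put $\lambda_j=j^{-1/2}$ for $j\le n$ and $\lambda_{n+1}=0$. Writing $\Pi$ for orthogonal projection, set

$$X=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad Y_\eta=\sum_{j=1}^n(\lambda_j-\lambda_{j+1})\,\Pi(\Delta_\eta\mathcal G_j).$$

Kato's theorem [10] states that, for $B,C\succeq0$, the matrices $(B^p+C^p)^{1/p}$ converge as $p\to\infty$. The spectral subspace of the limit for each interval $(s,\infty)$ is the sum of the corresponding subspaces of $B$ and $C$. Therefore

$$\lim_{\eta\to0}\lim_{p\to\infty}(X^p+Y_\eta^p)^{1/p}=\sum_{j=1}^n(\lambda_j-\lambda_{j+1})\,\Pi(\mathcal E_{2j})=\operatorname{diag}(\lambda_{\lceil j/2\rceil})=:X',$$

while $Y_\eta\to X$. Testing with the pairs $(X,Y_\eta)$ and $(-X,-Y_\eta)$ gives

$$\limsup_{p\to\infty}c_p\le\frac{\|2X-X'\|_F}{\|X\|_F},\qquad\liminf_{p\to\infty}C_p\ge\frac{\|2X+X'\|_F}{\|X\|_F}.$$

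Finally, $\|X'-\sqrt2X\|_F\le\sqrt2$, whereas $\|X\|_F\to\infty$ as $n\to\infty$. This proves (c). □

The scalar constants $2\mp2^{1/p}$ tend to $1$ and $3$. Thus they remain valid on all symmetric cones in the Euclidean norm for $p\le2$, but both fail for matrices when $p$ is large. We have not determined the best constants in Theorem 3.1(c), or in Theorem 3.1(a) for a fixed $p>2$. We also leave open whether Theorem 3.1(c) extends to $p>2$ with $\theta=1$.

We close with a global error bound for (1). Write $\mathbb V=\mathbb V_1\times\dots\times\mathbb V_m$ with simple factors. The mappings $F,G$ have the *jointly uniform Cartesian $P$-property* with modulus $\rho>0$ if, for all $\zeta,\zeta'\in\mathbb V$,

$$\max_i\,\langle F_i(\zeta)-F_i(\zeta'),\,G_i(\zeta)-G_i(\zeta')\rangle_{\mathbb V_i}\ge\rho\|\zeta-\zeta'\|_{\mathbb V}^2.$$

**Theorem 3.3** *Suppose that $F,G$ have this property, that they are Lipschitz continuous with constants $L_1,L_2$, and that $\zeta^*$ solves (1). If $p\le2$ or $\theta=1$, then for all $\zeta\in\mathbb V$,*

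$$\frac{\|\phi_{p,\theta}(F(\zeta),G(\zeta))\|_{\mathbb V}}{(2+\kappa)(2L_1+L_2)}\le\|\zeta-\zeta^*\|_{\mathbb V}\le\frac{L_1+L_2}{(2-\kappa)\rho}\,\|\phi_{p,\theta}(F(\zeta),G(\zeta))\|_{\mathbb V}.$$

*Proof* Let $\sigma=\|\phi_{\rm NR}(F(\zeta),G(\zeta))\|_{\mathbb V}$. Under these hypotheses, the natural residual satisfies

$$\frac{\sigma}{2L_1+L_2}\le\|\zeta-\zeta^*\|_{\mathbb V}\le\frac{L_1+L_2}\rho\,\sigma;$$

see the proof of [3, Theorem 3.2]. Combining this with Theorem 3.1(a) gives the result. □
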